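# A Logit Cannot Outgrow Its Gradient: A Short Proof That Being Bayesian Bounds Confidence in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU classifier with fixed weights typically becomes certain of its prediction as the input moves to infinity. Kristiadi, Hein and Hennig (2020) proved that a Gaussian distribution over the weights caps this confidence, under the usual linearization and probit approximation. We give a shorter, self-contained proof of their all-layer and last-layer theorems, with the same constants. It rests on one pointwise observation: the confidence is bounded wherever the logit is bounded by a multiple of the norm of its parameter gradient. The proof needs no polytopes, no formula for the limiting confidence, and no differentiation along the ray. It also shows that the last-layer bound holds at every input, with or without biases, and remains true when all layers are Gaussian.

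## 1 Introduction

A classifier used for consequential decisions should be hesitant on inputs unlike its training data. ReLU networks with point-estimated weights are not. Under a mild non-degeneracy condition, their confidence at $\delta\mathbf x$ tends to one as $\delta\to\infty$, for almost every $\mathbf x$ (Hein et al., 2019). Averaging over the weights is a classical remedy (MacKay, 1992), and Kristiadi et al. (2020) gave it a guarantee for binary classification. They bounded the limiting confidence explicitly, both for a Gaussian over all weights and for a Gaussian over the last layer alone.

Their proof first calculates the limit inside an outer linear region and then estimates it. This paper bounds the confidence at individual inputs instead. The predictive standard deviation is at least a constant times the norm of the parameter gradient, so it is enough to compare the logit with that gradient. This comparison does not involve the covariance, and it takes one line for each theorem.

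We obtain the following:

(i) a short proof of the all-layer theorem with its original constant, in which the claim for bias-free networks holds for every $\delta>0$;

(ii) a two-line proof of a bound that is uniform over the input space and contains the last-layer bound; and

(iii) as a by-product, a bound for Laplace approximations that can be evaluated without a Hessian.

Section 2 fixes the setting and states the results, Section 3 compares the argument with earlier ones, and Section 4 works through the boundary cases. Appendix A contains complete proofs.

## 2 Analysis

### 2.1 Preliminaries

**Definitions.** Norms are Euclidean, and $\lambda_{\min}$ and $s_{\min}$ denote the least eigenvalue and the least singular value. We write $\sigma(a)=1/(1+e^{-a})$ and $\sigma(\infty)=1$.

A *ReLU network* $f_{\boldsymbol\theta}:\mathbb R^n\to\mathbb R$, with $\boldsymbol\theta\in\mathbb R^p$, is a finite sequence of units, the last of which outputs the logit. Each unit forms a pre-activation $a$, which is a bias plus a weighted sum of input coordinates and earlier outputs. It then outputs either $a$ or $\max(a,0)$. Every weight and bias is a constant or a coordinate of $\boldsymbol\theta$, and coordinates may be shared. This covers dense, convolutional and residual layers and average pooling. It also covers leaky ReLUs and max pooling, because $\max(a,b)=a+\max(b-a,0)$.

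Write $\max(a,0)=ga$, where the *gate* $g$ is $1$ for $a>0$ and $0$ for $a<0$. At $a=0$, each gate takes an arbitrary preassigned value in $\{0,1\}$. The *pattern* of an input is the list of its gates under a given parameter $\boldsymbol\mu$.

With the gates frozen at a pattern, the network computes $\mathbf u(\boldsymbol\theta)^\top\mathbf x+c(\boldsymbol\theta)$, where $\mathbf u(\cdot)$ and $c(\cdot)$ are polynomial. As in backpropagation and in the original proof, the gradient $\mathbf d(\mathbf x):=\nabla_{\boldsymbol\theta}f_{\boldsymbol\theta}(\mathbf x)|_{\boldsymbol\mu}$ is obtained by differentiating this affine piece. It is the ordinary gradient whenever no pre-activation vanishes. Thus all inputs with a given pattern satisfy

$$
f_{\boldsymbol\mu}(\mathbf x)=\mathbf u^\top\mathbf x+c,\qquad \mathbf d(\mathbf x)=\mathbf J^\top\mathbf x+\mathbf e, \tag{1}
$$

where $\mathbf u$, $c$, the $n\times p$ Jacobian $\mathbf J:=\partial\mathbf u/\partial\boldsymbol\theta$, and $\mathbf e:=\nabla_{\boldsymbol\theta}c$ are evaluated at $\boldsymbol\mu$.

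**Problem statement.** Let $\boldsymbol\theta\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite. Linearization at $\boldsymbol\mu$ and the probit approximation (MacKay, 1992) give the *confidence* $\sigma(|z(\mathbf x)|)$, where

$$
z(\mathbf x):=\frac{f_{\boldsymbol\mu}(\mathbf x)}{\sqrt{1+\frac\pi8\,\mathbf d(\mathbf x)^\top\boldsymbol\Sigma\,\mathbf d(\mathbf x)}}. \tag{2}
$$

This is the quantity studied by Kristiadi et al. (2020), and we wish to bound it. Put

$$
\gamma:=\sqrt{\tfrac\pi8\,\lambda_{\min}(\boldsymbol\Sigma)}.
$$

The following observation removes the covariance from the problem.

**Proposition 2.1 (Gradient domination).** *Let $K,C\ge0$. At any input $\mathbf x$ where $|f_{\boldsymbol\mu}(\mathbf x)|\le K\|\mathbf d(\mathbf x)\|+C$, we have*

$$
|z(\mathbf x)|\le\frac K\gamma+\frac{C}{\max\{1,\gamma\|\mathbf d(\mathbf x)\|\}}.
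$$

### 2.2 Main Results

We begin with the central result of Kristiadi et al. (2020, Theorem 2.3).

**Theorem 2.2 (All layers).** *Let $f_{\boldsymbol\theta}$ be a ReLU network and let $\mathbf x\in\mathbb R^n$.*

*(a) The inputs $\delta\mathbf x$ share one pattern for all large $\delta$, and $\lim_{\delta\to\infty}\sigma(|z(\delta\mathbf x)|)$ exists.*

*(b) Let $\mathbf u$ and $\mathbf J$ belong to that pattern. If $p\ge n$ and $\mathbf x\neq\mathbf 0$, then*

$$
\lim_{\delta\to\infty}\sigma(|z(\delta\mathbf x)|)\le\sigma\!\left(\frac{\|\mathbf u\|}{s_{\min}(\mathbf J)\sqrt{\frac\pi8\lambda_{\min}(\boldsymbol\Sigma)}}\right), \tag{3}
$$

*where the right-hand side is read as $1$ if $s_{\min}(\mathbf J)=0$.*

*(c) If the network has no biases, then $\sigma(|z(\delta\mathbf x)|)$ is non-decreasing in $\delta>0$. It is therefore at most its limit for every $\delta>0$.*

Part (b) is Proposition 2.1 with $K=\|\mathbf u\|/s_{\min}(\mathbf J)$. Another choice of $K$ needs no ray at all. Say that the network has a *linear last layer* if

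$$
f_{\boldsymbol\theta}(\mathbf x)=\mathbf w^\top\phi_{\boldsymbol\eta}(\mathbf x),\qquad \boldsymbol\theta=(\boldsymbol\eta,\mathbf w),\qquad \boldsymbol\mu=(\boldsymbol\mu_\eta,\boldsymbol\mu_w).
$$

An output bias counts as the weight of a constant feature. The features then form a block of the gradient, which leads to the next result.

**Theorem 2.3 (Uniform bound).** *If $f_{\boldsymbol\theta}$ has a linear last layer, then every $\mathbf x\in\mathbb R^n$ satisfies*

$$
\sigma(|z(\mathbf x)|)\le\sigma\!\left(\frac{\|\boldsymbol\mu_w\|}{\sqrt{\frac\pi8\lambda_{\min}(\boldsymbol\Sigma)}}\right)<1. \tag{4}
$$

The last-layer theorem of Kristiadi et al. (2020, Theorem 2.4) is the case where $\boldsymbol\eta$ is empty, so that $\phi$ is a fixed ReLU feature map and $\boldsymbol\mu_w=\boldsymbol\mu$. Its limit exists by Theorem 2.2(a), its bound follows from (4), and its bias-free claim follows from Theorem 2.2(c).

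**Remark (The original wording).** The original all-layer statement admits any $\mathbf x$ and describes $\mathbf u$ as depending only on $\boldsymbol\mu$. In its proof, $\mathbf u$ is the slope of the affine piece in which the ray ends, as in Theorem 2.2. With this $\mathbf u$, inequality (3) can fail at $\mathbf x=\mathbf 0$ (Section 4), so the exclusion in (b) is necessary.

The literal wording, with one $\mathbf u$ for all inputs including the origin, follows from Theorem 2.3. Take $\mathbf u(\boldsymbol\theta)=\mathbf R\boldsymbol\theta$, where $\mathbf R$ has $n\le p$ orthonormal rows whose span contains $\boldsymbol\mu$. Then $s_{\min}(\mathbf J)=1$ and $\|\mathbf u\|=\|\boldsymbol\mu\|\ge\|\boldsymbol\mu_w\|$, so (4) implies (3). Both readings are therefore covered.

### 2.3 Laplace Approximations

This subsection is an application and is not needed for the theorems above. A Laplace approximation with prior $\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ uses $\boldsymbol\Sigma^{-1}=\mathbf H+\sigma_0^{-2}\mathbf I$. Here $\mathbf H$ is the Hessian at $\boldsymbol\mu$ of the Bernoulli negative log-likelihood on training inputs $\mathbf x_1,\dots,\mathbf x_m$. We assume that $\mathbf H$ exists and that $\boldsymbol\Sigma$ is positive definite.

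**Proposition 2.4 (Laplace).** *Suppose that $f_{\boldsymbol\theta}$ has a linear last layer, and put $f_i:=f_{\boldsymbol\mu}(\mathbf x_i)$. Then every $\mathbf x\in\mathbb R^n$ satisfies*

$$
z(\mathbf x)^2\le\frac8\pi\left(\frac{\|\boldsymbol\mu_w\|^2}{\sigma_0^2}+\sum_{i=1}^m\sigma'(f_i)\,f_i^2\right).
$$

The right-hand side requires one forward pass over the training set. It is the same for the all-layer and last-layer approximations.

## 3 Related Work

The two theorems reproved here are due to Kristiadi et al. (2020), whose proof is the closest to ours and the simplest earlier one we know. It starts from the decomposition of the input space into polytopes and from Lemma 3.1 of Hein et al. (2019), which uses convexity to confine the tail of a ray to one polytope. It then calculates the limit of (2), estimates that limit, and differentiates in $\delta$ for the bias-free claim. These steps are carried out a second time for the last layer.

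We retain their gradient formula in (1) and their use of the Cauchy–Schwarz and least-eigenvalue inequalities. The fact that a ray settles into one affine piece is due to Hein et al. (2019), who also use the gate representation. We need this fact because (3) refers to that piece, and we prove it by a three-sentence induction on signs. Proposition 2.1 replaces both limit calculations, and rescaling replaces both derivative calculations. Since we never write down the limit, we also cover the rays on which its closed form would be $0/0$.

Later analyses likewise study inputs scaled toward infinity. Kristiadi et al. (2021) use outer linear regions to show that an added Gaussian process makes the limiting prediction uniform. Eschenhagen et al. (2021) extend the last-layer bound to several classes and to Gaussian mixtures, for bias-free networks and large $\delta$. Ulmer and Cinà (2021) show that several uncertainty scores of ReLU classifiers converge as an input coordinate grows.

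The structural fact behind Theorem 2.3 is known. Antorán et al. (2022, Section 3.3) note, in a study of model evidence, that the Jacobian of a network with a dense last layer contains the features. Liang et al. (2019, Lemma 2.1) prove the corresponding Euler identity for each layer of a bias-free ReLU network. They use it to evaluate a Fisher quadratic form, much as we evaluate a Hessian form for Proposition 2.4. We have not seen this fact used to bound confidence.

## 4 Toy Examples

**Sharpness and the origin.** Let $f_{\boldsymbol\theta}(x)=\theta_1x+\theta_2$ and $\boldsymbol\Sigma=\mathbf I$. Then $u=\mu_1$, $\mathbf J=(1,0)$, and

$$
z(x)=\frac{\mu_1x+\mu_2}{\sqrt{1+\frac\pi8(x^2+1)}}.
$$

For $x\ne0$, equality holds in (3). For $x=0$ and $\boldsymbol\mu=(0,1)$, the right-hand side of (3) is $1/2$ and the left-hand side is larger.

**Features that stop growing.** Let $f_w(x)=w\max(1-\max(x,0),0)$ with $w\sim\mathcal N(\mu,1)$. On the negative half-line the feature equals $1$, so $u=J=0$ and the closed form for the limit in the original proof reads $0/0$. Here $|z|=|\mu|/\sqrt{1+\pi/8}$, in agreement with (4).

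## 5 Conclusion

The confidence bounds for Gaussian ReLU classifiers follow from comparing the logit with its parameter gradient. Making the comparison through the slope of an affine piece gives the all-layer constant. Making it through the features gives the last-layer constant, at every input. The second comparison does not use the ReLU structure, so it applies to any differentiable feature map. Like the original theorems, these results concern the approximate predictive distribution defined by (2).

## References

Antorán, J., Janz, D., Allingham, J. U., Daxberger, E., Barbano, R., Nalisnick, E., and Hernández-Lobato, J. M. Adapting the linearised Laplace model evidence for modern deep learning. In *ICML*, 2022. arXiv:2206.08900.

Eschenhagen, R., Daxberger, E., Hennig, P., and Kristiadi, A. Mixtures of Laplace approximations for improved post-hoc uncertainty in deep learning. arXiv:2111.03577, 2021.

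Hein, M., Andriushchenko, M., and Bitterwolf, J. Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. In *CVPR*, 2019. arXiv:1812.05720.

Kristiadi, A., Hein, M., and Hennig, P. Being Bayesian, even just a bit, fixes overconfidence in ReLU networks. In *ICML*, 2020. arXiv:2002.10118.

Kristiadi, A., Hein, M., and Hennig, P. An infinite-feature extension for Bayesian ReLU nets that fixes their asymptotic overconfidence. In *NeurIPS*, 2021. arXiv:2010.02709.

Liang, T., Poggio, T., Rakhlin, A., and Stokes, J. Fisher-Rao metric, geometry, and complexity of neural networks. In *AISTATS*, 2019. arXiv:1711.01530.

MacKay, D. J. C. The evidence framework applied to classification networks. *Neural Computation*, 4(5):720–736, 1992.

Ulmer, D. and Cinà, G. Know your limits: Uncertainty estimation with ReLU classifiers fails at reliable OOD detection. In *UAI*, 2021. arXiv:2012.05329.

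## Appendix A: Proofs

For a symmetric matrix $\mathbf A$, expanding $\mathbf y$ in an orthonormal eigenbasis gives

$$
\mathbf y^\top\mathbf A\mathbf y\ge\lambda_{\min}(\mathbf A)\|\mathbf y\|^2. \tag{5}
$$

**Proof of Proposition 2.1 (Gradient domination).** By (5), the denominator of (2) is at least $\max\{1,\gamma\|\mathbf d(\mathbf x)\|\}$. Divide the hypothesis by this number. ∎

**Proof of Theorem 2.2 (All layers).**

(a) Go through the units in order. If all earlier gates are constant for large $\delta$, then the current pre-activation at $\delta\mathbf x$ is affine in $\delta$ for large $\delta$. Its sign (positive, negative or zero) is therefore eventually constant, and so is its gate.

As there are finitely many units, the whole pattern is eventually constant. By (1) and (2), $z(\delta\mathbf x)^2$ is then a rational function of $\delta$, so it has a limit in $[0,\infty]$.

(b) We may assume $s:=s_{\min}(\mathbf J)>0$. Put $K:=\|\mathbf u\|/s$. Since $p\ge n$, we have $s^2=\lambda_{\min}(\mathbf J\mathbf J^\top)$. For $\mathbf y=\delta\mathbf x$ with $\delta$ large, (5) and (1) give

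$$
s\|\mathbf y\|\le\|\mathbf J^\top\mathbf y\|\le\|\mathbf d(\mathbf y)\|+\|\mathbf e\|, \tag{6}
$$

and hence

$$
|f_{\boldsymbol\mu}(\mathbf y)|\le\|\mathbf u\|\|\mathbf y\|+|c|\le K\|\mathbf d(\mathbf y)\|+\big(K\|\mathbf e\|+|c|\big).
$$

Since $\mathbf x\ne\mathbf 0$, (6) also shows that $\|\mathbf d(\delta\mathbf x)\|\to\infty$. Proposition 2.1 now gives $\lim_{\delta\to\infty}|z(\delta\mathbf x)|\le K/\gamma$. Applying the continuous increasing function $\sigma$ yields (3).

(c) Without biases, multiplying the input by $\delta>0$ multiplies every pre-activation by $\delta$, so the pattern is unchanged. Moreover $c(\cdot)\equiv0$, and so $\mathbf e=\mathbf 0$. By (1), both $f_{\boldsymbol\mu}$ and $\mathbf d$ are multiplied by $\delta$. Therefore

$$
|z(\delta\mathbf x)|=\frac{|f_{\boldsymbol\mu}(\mathbf x)|}{\sqrt{\delta^{-2}+\frac\pi8\,\mathbf d(\mathbf x)^\top\boldsymbol\Sigma\,\mathbf d(\mathbf x)}},
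$$

which is non-decreasing in $\delta$. ∎

**Proof of Theorem 2.3 (Uniform bound).** The $\mathbf w$-block of $\mathbf d(\mathbf x)$ is $\phi_{\boldsymbol\mu_\eta}(\mathbf x)$. Hence

$$
|f_{\boldsymbol\mu}(\mathbf x)|\le\|\boldsymbol\mu_w\|\,\|\phi_{\boldsymbol\mu_\eta}(\mathbf x)\|\le\|\boldsymbol\mu_w\|\,\|\mathbf d(\mathbf x)\|.
$$

Apply Proposition 2.1 with $K=\|\boldsymbol\mu_w\|$ and $C=0$. ∎

**Proof of Proposition 2.4 (Laplace).** Let $\mathbf v:=(\mathbf 0,\boldsymbol\mu_w)$, so that $f_{\boldsymbol\mu}(\mathbf x)=\mathbf v^\top\mathbf d(\mathbf x)$. The Cauchy–Schwarz inequality gives

$$
f_{\boldsymbol\mu}(\mathbf x)^2\le\big(\mathbf v^\top\boldsymbol\Sigma^{-1}\mathbf v\big)\,\mathbf d(\mathbf x)^\top\boldsymbol\Sigma\,\mathbf d(\mathbf x),
$$

and thus

$$
z(\mathbf x)^2\le\frac8\pi\,\mathbf v^\top\boldsymbol\Sigma^{-1}\mathbf v=\frac8\pi\left(\frac{\|\boldsymbol\mu_w\|^2}{\sigma_0^2}+\mathbf v^\top\mathbf H\mathbf v\right).
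$$

At the parameter $\boldsymbol\mu+t\mathbf v$, the $i$th training logit is $(1+t)f_i$. For either label, the Bernoulli negative log-likelihood has second derivative $\sigma'$ with respect to the logit. Differentiating twice at $t=0$ gives $\mathbf v^\top\mathbf H\mathbf v=\sum_i\sigma'(f_i)f_i^2$. ∎
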